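# A Sharp Factor of Two for Estimator-Based Safety Bounds of Linear Gaussian POMDPs with Convex Safe Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jahanshahi, Lavaei and Zamani certify the safety of a partially-observed stochastic system in two ways. One uses a joint barrier function for the system and its estimator. The other splits the risk into a bound for the estimator and a bound on the estimation error. We determine the worst-case cost of splitting, measured in noise variance, for linear dynamics, Gaussian noise and a convex safe set.

We construct networks in which a joint barrier certifies a risk $\alpha$ while every split bound is at least $\alpha^{1/2+o(1)}$, as the noise vanishes and then the network grows. This holds for every controller, every Luenberger gain and every shape of error set. Matching the joint bound therefore requires asymptotically halving the noise variance.

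We then prove that halving suffices in every dimension, for the Kalman predictor with time-varying convex error sets. The optimal split bound at half the variance is at most the summed expectation of any convex penalty on unsafe states, under any nonlinear controller with integrable inputs at full variance. This bound concerns exact probabilities and does not construct polynomial certificates. Its proof rests on a Gaussian inequality for arbitrarily dependent vectors, which implies that the covariance intersection bound holds in the convex order.

## 1. Introduction

A common way to certify an output-feedback loop is to treat estimation and control separately. One shows that the estimation error stays in a set $E$, and that the estimate stays in the safe set tightened by $E$. This idea underlies output-feedback tube MPC [5] and barrier methods under incomplete information [2, 4]. Recent work on partially-observed safety uses Kalman filtering [6] or conformal error bounds [7]. Alternatively, one can search for a barrier function on the system augmented with its estimator [3].

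Jahanshahi, Lavaei and Zamani [1] develop both schemes for networks of continuous-space POMDPs. Their first scheme gives a risk bound $\delta$ from a joint barrier [1, Theorem 3.4]. Their second gives a bound $\delta+\theta$ from a barrier for the estimator and a stochastic simulation function [1, Theorem 3.11]. They observe that the second is cheaper to compute and may be more conservative [1, Remark 3.12]. These works provide sufficient conditions. We know of no result that quantifies the unavoidable loss of the second scheme, or decides whether that loss grows with the network.

We show that, for linear Gaussian systems with convex safe sets and freely chosen error sets, the loss is a factor of two in noise variance.

- **Lower bound (Theorem 5.1).** In an explicit network, the first scheme certifies a risk of order $e^{-1/(4\sigma^2)}$ at noise level $\sigma$. With a Luenberger estimator, the form used in the case study of [1], the second scheme cannot asymptotically attain more than half this exponent.
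- **Upper bound (Theorem 3.1).** At half the variance, the Kalman predictor and suitable time-varying error sets match every bound obtained by summing the expectations of a convex penalty. No constant depends on the dimension. Corollary 3.2 derives comparisons with convex barrier functions and, with explicit prefactors, with the true risk.

The dimension is the main difficulty. Treating the faces of the safe set one by one introduces a prefactor that grows with their number. For linear controllers, the inequality $f(\hat x+e)\le\frac12f(2\hat x)+\frac12f(2e)$ avoids that prefactor but costs a factor of four in variance.

We obtain the factor two from a Gaussian comparison inequality, Theorem 4.1. Its second-moment counterpart is the bound behind covariance intersection [8]. Its closest relative in the convex order is van Handel's subgaussian comparison theorem [9], which has an unspecified universal constant. We are not aware of an earlier statement of Theorem 4.1 or Proposition 4.2.

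Several ingredients come from elsewhere. The functional $\mathcal W$ of Section 4 goes back to Fernique; see [9]. Lemma 4.3 is a real version of the Hörmander–Demailly $L^2$ estimate [10, 11], and we include a proof. Lemma 4.4 follows the semigroup method of Bakry and Ledoux [12]. The identities (4.4) have counterparts in Milman and Neeman's work on Gaussian multi-bubbles [13].

## 2. Preliminaries and Problem Definition

### 2.1. Preliminaries

We use four standard facts.

**(K) Kantorovich duality** [14, Theorem 1.3]. Let $c$ be bounded and lower semicontinuous on $\mathbb R^n\times\mathbb R^n$. The minimum of $\int c$ over couplings of probability measures $\nu_1,\nu_2$ equals the supremum of $\int a\,d\nu_1+\int b\,d\nu_2$ over bounded continuous $a,b$ with $a(x)+b(y)\le c(x,y)$.

**(G) Gaussian isoperimetry and concentration** [15]. Let $\bar\Phi$ be the standard normal upper tail. If a closed set has standard Gaussian measure at least $1-\bar\Phi(\beta)$, its Euclidean $t$-neighbourhood has measure at least $1-\bar\Phi(\beta+t)$. An $\ell$-Lipschitz function $Y$ of a standard Gaussian vector satisfies $\mathbb P[Y>\mathbb EY+\ell t]\le e^{-t^2/2}$ for $t\ge0$.

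**(F) Friedrichs' lemma** [10, Chapter VIII]. Let $P$ be a first-order differential operator with smooth coefficients. If $v\in L^2$ has compact support and $Pv\in L^2$, the mollifications $v_j$ of $v$ satisfy $Pv_j\to Pv$ in $L^2$.

**(P) Poincaré's lemma.** A curl-free vector distribution on $\mathbb R^d$ is a gradient. If it is a locally finite measure, its potential is a locally integrable function.

### 2.2. Notation

The Euclidean norm is $|\cdot|$, and $\mathbf 1$ is the all-ones vector. The standard Gaussian measure is $\mu$, and its density is $\varrho$. For $0<\rho<1$, put
$$\mathcal P_\rho h(x)=\int h\big(\rho x+\sqrt{1-\rho^2}\,x'\big)\,d\mu(x').$$
This operator is symmetric with respect to $\mu$. The adjoint of $\partial_j$ in $L^2(\mu)$ is $\partial_j^*=x_j-\partial_j$. For a matrix field $\Omega$, let $(\partial^*\Omega)_i=\sum_j\partial_j^*\Omega_{ij}$. Finally, $S\ominus E=\{a: a+E\subseteq S\}$.

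### 2.3. Linear Gaussian POMDPs and Split Bounds

**Definition 2.1.** A linear Gaussian POMDP at noise level $\sigma>0$ is a system
$$
\begin{aligned}
x(k+1)&=Ax(k)+B\upsilon(k)+\sigma\varsigma_1(k),\qquad x(0)=x_0+\sigma\varsigma_0,\\
y(k)&=Cx(k)+\sigma\varsigma_2(k).
\end{aligned}\tag{2.1}
$$
The noises are independent centered Gaussian vectors, possibly degenerate. The safe set $S\subseteq\mathbb R^n$ and the input set $U$ are nonempty, closed and convex. The horizon is $T_d$. A controller is *admissible* if each $\upsilon(k)$ is an integrable, $U$-valued Borel function of $y(0),\dots,y(k-1)$. Its *risk* is $\mathbb P[x(k)\notin S\text{ for some }k\le T_d]$.

An interconnection of linear subsystems is again of this form.

**Definition 2.2.** Let $\hat x(k)$ be an estimate computed from $y(0),\dots,y(k-1)$, and let $e=x-\hat x$. For Borel error sets $E_0,\dots,E_{T_d}$, the *split bound* is
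$$
\mathbb P\big[\hat x(k)\notin S\ominus E_k\text{ for some }k\le T_d\big]
+\mathbb P\big[e(k)\notin E_k\text{ for some }k\le T_d\big].\tag{2.2}
$$
Let $\mathcal S(\sigma)$ be its infimum over admissible controllers and closed convex error sets, when $\hat x(k)=\mathbb E[x(k)\mid y(0),\dots,y(k-1)]$ is the Kalman predictor.

The split bound is always at least the risk. In the second scheme of [1], $E_k$ is an infinity-norm ball, and $\delta$ and $\theta$ bound the two terms of (2.2). A lower bound on (2.2) therefore applies to every valid certificate of that kind.

**Definition 2.3** (after [1, Definition 3.2]). For a given estimator and controller, a *joint barrier function* is a function $\mathcal B(x,\hat x)\ge0$ such that $\mathcal B\ge\lambda>0$ whenever $x\notin S$, $\mathbb E\,\mathcal B(x(0),\hat x(0))\le\gamma$, and
$$
\mathbb E\big[\mathcal B(x(k+1),\hat x(k+1))\mid x(k),\hat x(k)\big]\le\max\{\kappa\mathcal B(x(k),\hat x(k)),\psi\}
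$$
for some $0<\kappa<1$. Here the input is a function of $\hat x(k)$, and the estimator is recursive, as in [1].

By the supermartingale maximal inequality, such a function certifies a risk of at most $(\gamma+T_d\psi)/\lambda$.

## 3. Safety Bounds with and without the Estimation Accuracy

Write $x=x^\upsilon+\sigma x^{\rm n}$ and $y=Cx^\upsilon+\sigma y^{\rm n}$. Here $x^\upsilon$ is the noise-free response to $x_0$ and the inputs, and $(x^{\rm n},y^{\rm n})$ is the response to the noise alone. By induction on $k$, the past of $y$ and the past of $y^{\rm n}$ determine each other.

Gram–Schmidt orthogonalization of $y^{\rm n}$ gives a standard Gaussian vector $\iota$ of innovations. An initial segment $\iota^k$ carries exactly the information available at time $k$. Controllers are thus the same as functions $\upsilon(k)=\pi_k(\iota^k)$. For the Kalman predictor,
$$
\hat x(k)=x^\upsilon(k)+\sigma J_k\iota^k,\qquad e(k)=\sigma e^{\rm n}(k),\tag{3.1}
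$$
where $J_k$ is a matrix and $e^{\rm n}(k)$ is centered Gaussian and independent of $\iota^k$. Neither depends on $\sigma$ or on the controller.

Given an admissible $\pi$, define the smoothed controller
$$
\pi'_k=\mathcal P_{1/\sqrt2}\,\pi_k.\tag{3.2}
$$
It is admissible because $U$ is closed and convex.

**Theorem 3.1.** *Let $x$ be the state of (2.1) at noise level $\sigma$ under an admissible controller $\pi$. Let $f:\mathbb R^n\to[0,\infty)$ be convex, with $f\ge1$ outside $S$. Then*
$$
\mathcal S\big(\sigma/\sqrt2\big)\le\sum_{k=0}^{T_d}\mathbb E f(x(k)).\tag{3.3}
$$
*The bound holds even if the infimum defining $\mathcal S$ is restricted to the controller (3.2).*

All proofs are collected in the Appendix. When $0\in\operatorname{int}S$, let $j_S(x)=\inf\{t>0:x\in tS\}$ be the gauge of $S$.

**Corollary 3.2.**

*(i) Suppose that at noise level $\sigma$ some estimator and admissible controller have a joint barrier function that is convex in $(x,\hat x)$. Then*
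$$\mathcal S\big(\sigma/\sqrt2\big)\le\frac{\gamma+T_d\psi}{(1-\kappa)\lambda}.$$

*(ii) Suppose $x_0=0$, $0\in\operatorname{int}S$, and $U$ is compact with $0\in U$. Put*
$$D=\max_{k\le T_d}\Big(\sup_{\upsilon}j_S(x^\upsilon(k))+\mathbb E\,j_S(\sigma x^{\rm n}(k))\Big).$$
*If any admissible controller has risk at most $\alpha\in(0,1)$ at noise level $\sigma$, then for every $\epsilon>0$,*
$$
\mathcal S\Big(\frac{\sigma}{\sqrt2(1+\epsilon)}\Big)\le\frac{(T_d+1)D}{\epsilon}\Big(5+4\sqrt{\ln(1/\alpha)}\Big)\,\alpha .
$$

*(iii) Suppose $x_0=0$, $0\in\operatorname{int}S$, and inputs are unconstrained. If a linear controller gives $\mathbb P[x(k)\notin S]\le\bar\Phi(\beta)$ for all $k\le T_d$ at noise level $\sigma$, with $\beta>0$, then*
$$
\mathcal S\Big(\frac{\sigma}{\sqrt2(1+\beta^{-2})}\Big)\le(T_d+1)\bar\Phi(\beta).
$$

**Remark 3.3.** The error sets must be allowed to adapt to the problem. Take $x(k+1)=\sigma\operatorname{diag}(1,M)\varsigma(k)$, with standard noise, and $S=[-1,1]\times[-M,M]$. The risk does not depend on $M$. An infinity-norm ball that fits in $S$ has radius at most one, so every estimator then has a split bound of at least $2\bar\Phi(1/(M\sigma))$.

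**Remark 3.4.** Theorem 3.1 concerns the exact probabilities in (2.2). The error sets may vary with time, and (3.2) may use the whole output history. We do not claim that time-invariant or polynomial certificates attain these probabilities.

## 4. Gaussian Comparison under Arbitrary Dependence

A split bound uses only the separate laws of the estimate and the error. By (K), it therefore pays for their worst coupling, although they are in fact independent. The next theorem controls that coupling.

**Theorem 4.1.** *Let $\iota$ be a standard Gaussian vector and $e$ a centered Gaussian vector in $\mathbb R^n$, with arbitrary joint law. Let $e'$ be a copy of $e$ independent of $\iota$. For every $\mathbb R^n$-valued $h\in L^1(\mu)$, every $0<\rho<1$ and every convex $f:\mathbb R^n\to\mathbb R$,*
$$
\mathbb E f\big(\mathcal P_\rho h(\iota)+\sqrt{1-\rho^2}\,e\big)\le\mathbb E f\big(h(\iota)+e'\big).\tag{4.1}
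$$

Taking $h$ linear gives the following consequence. If $X\sim\mathcal N(0,V_1)$ and $Y\sim\mathcal N(0,V_2)$ are coupled arbitrarily, then $X+Y$ is dominated in the convex order by
$$\mathcal N\Big(0,\ \frac{V_1}{\omega}+\frac{V_2}{1-\omega}\Big),\qquad 0<\omega<1 .$$
This is the covariance intersection bound, now valid for all convex functions and for couplings that need not be jointly Gaussian.

To prove the theorem, let $d\ge2$ and $X\sim\mathcal N(0,\Gamma)$ in $\mathbb R^d$. For $m\in\mathbb R^d$ and a probability vector $p$, define
$$
\mathsf M(m,\Gamma)=\mathbb E\max_i(X_i+m_i),\qquad
\mathcal W(p,\Gamma)=\inf_m\{\mathsf M(m,\Gamma)-\langle p,m\rangle\}.\tag{4.2}
$$
Then $0\le\mathcal W\le\mathsf M(0,\Gamma)$ and $\mathcal W(p,s^2\Gamma)=s\mathcal W(p,\Gamma)$ for $s>0$. The function $\mathcal W$ is concave and upper semicontinuous in $p$. It is continuous in $\Gamma\succeq0$, uniformly in $p$, because $\mathsf M$ is continuous in $\Gamma$ uniformly in $m$.

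Let $\Pi$ be a random probability vector, dependent on $X$ in any way. From $\langle\Pi,X\rangle\le\max_i(X_i+m_i)-\langle\Pi,m\rangle$ we get
$$
\mathbb E\langle\Pi,X\rangle\le\mathcal W(\mathbb E\Pi,\Gamma).\tag{4.3}
$$

Now suppose $\Gamma\succ0$ and all $p_i>0$. The objective in (4.2) is invariant along $\mathbf 1$ and coercive on $\mathbf 1^\perp$, so it has a minimizer $m$. The Hessian $L=\nabla_m^2\mathsf M(m,\Gamma)$ has zero row sums and strictly negative off-diagonal entries. Hence it is positive definite on $\mathbf 1^\perp$, where we denote its inverse by $L^{-1}$. By the implicit function theorem, $\mathcal W$ is smooth at $(p,\Gamma)$, and
$$
\nabla_p^2\mathcal W=-L^{-1},\qquad \nabla_\Gamma\mathcal W=\tfrac12L,\qquad \mathcal W=\operatorname{tr}(L\Gamma).\tag{4.4}
$$
These identities follow from Legendre duality, the heat equation and homogeneity, respectively.

**Proposition 4.2.** *If all $p_i>0$, then $\Gamma\mapsto\mathcal W(p,\Gamma)$ is concave on the positive semidefinite cone. Consequently, for $\Gamma\succ0$, $\Gamma'\succeq0$ and $L$ as in (4.4),*
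$$
\mathcal W(p,\Gamma')\le\tfrac12\mathcal W(p,\Gamma)+\tfrac12\operatorname{tr}(L\Gamma').\tag{4.5}
$$

The proposition rests on the following estimate.

**Lemma 4.3.** *Let $\varphi:\mathbb R^d\to\mathbb R$ be convex and Lipschitz, and let $H$ be its Hessian, a matrix-valued measure. For vector fields, put $(v,w)_H=\int\varrho\,\langle v,Hw\rangle$. Let $Z$ be a symmetric matrix, and let $F=\partial^*\Omega_0$ for a smooth, compactly supported, antisymmetric matrix field $\Omega_0$. Then*
$$
(Zx,F)_H^2\le(F,F)_H\int\varrho\operatorname{tr}(ZHZ).\tag{4.6}
$$

The last lemma is what allows nonlinear controllers.

**Lemma 4.4.** *For every Borel map $p_0$ into the probability simplex, every $\Gamma\succeq0$ and every $0<\rho<1$,*
$$
\int\mathcal W(\mathcal P_\rho p_0,\Gamma)\,d\mu\ge\sqrt{1-\rho^2}\;\mathcal W\Big(\int p_0\,d\mu,\Gamma\Big).\tag{4.7}
$$

## 5. Case Study: A Lower Bound for All Estimator Gains

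Consider $N>16$ identical subsystems with scalar states $(z_j,w_j,s_j)$, together with a common disturbance state $q$. With $M=6N$, the network is
$$
\begin{aligned}
z(k+1)&=\sigma\xi(k), & w(k+1)&=z(k), & y(k)&=z(k),\\
q(k+1)&=\sigma\xi'(k), & s(k+1)&=Mw(k)+\upsilon(k), & x(0)&=0.
\end{aligned}\tag{5.1}
$$
All components of $\xi$ and $\xi'$ are independent standard normal variables, $U=\mathbb R^N$, and $T_d\ge3$. The safe set is
$$S=\{|z_j|\le1,\ |s_j|\le1,\ |w_j+q|\le1\ \text{ for all }j\}.$$
We allow every Luenberger estimator
$$
\hat x(k+1)=A\hat x(k)+B\upsilon(k)+K(k)\big(y(k)-C\hat x(k)\big),\qquad\hat x(0)=0,\tag{5.2}
$$
with arbitrary deterministic gains, which may be centralized and time-varying. The Kalman predictor is one of them.

The constraint on $w_j+q$ adds a known and an unknown quantity of equal variance. An estimator could try to reduce the split bound by biasing its estimate. The large coefficient $M$ prevents it from biasing $\hat w$, and the single state $\hat q$ cannot compensate for all $N$ subsystems.

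**Theorem 5.1.** *Consider the network (5.1).*

*(a) The Kalman predictor and the controller $\upsilon=-M\hat w$ have a convex joint barrier function with $\kappa=1/2$ and*
$$\frac{\gamma+T_d\psi}{\lambda}\le32N(T_d+1)\,e^{-1/(4\sigma^2)}.$$

*(b) For every controller, every estimator (5.2) and all Borel error sets, the split bound (2.2) is at least*
$$\bar\Phi\left(\frac{1}{(2-4/\sqrt N)\,\sigma}\right).$$

As $\sigma\to0$, the ratio of the exponent in (b) to that in (a) tends to $2/(2-4/\sqrt N)^2$. This tends to $1/2$ as $N\to\infty$.

It follows that the constant in Theorem 3.1 is optimal. Fix $c<2$ and choose $N$ with $2c<(2-4/\sqrt N)^2$. For small $\sigma$, part (b) at noise level $\sigma/\sqrt c$ exceeds part (a) at level $\sigma$ by an exponentially large factor. Thus $\sqrt2$ cannot be replaced by $\sqrt c$ in Corollary 3.2(i), nor in (3.3). The controller in (a) is linear, and clipping it to $[-M,M]^N$ does not change its risk. The same conclusion therefore holds for parts (ii) and (iii).

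**Remark 5.2.** Some restriction on the estimator is necessary in (b). If the controller could use all outputs and the estimator were arbitrary, then $\hat x\equiv0$ and $E_k=S$ would make (2.2) equal to the risk. The accuracy bound would then be the whole safety problem.

## 6. Conclusions

For linear Gaussian POMDPs with convex safe sets, splitting a safety bound between the Kalman predictor and its error costs at most a factor of two in noise variance, in the sense of Theorem 3.1. The factor does not depend on the size of the network. No choice of controller, Luenberger gain or error set reduces it in the worst case. Computing near-optimal error sets efficiently remains open, as does the corresponding question for nonlinear plants.

## 7. Appendix

**Proof (Lemma 4.3).** Replace $\varphi$ by its mollification at scale $\eta$, plus $\eta|x|^2/2$. Each integral in (4.6) is a sum of pairings of $\varphi$ with second derivatives of Schwartz functions, so it converges as $\eta\to0$. We may therefore assume that $H$ is smooth and bounded, with $H\succeq\eta I$. The tensor $\partial_lH_{ij}$ is symmetric in all three indices. Repeated indices are summed unless stated otherwise.

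*Step 1: an a priori inequality.* Let $\Omega$ be antisymmetric, smooth and compactly supported. Integrate by parts twice, using $\partial_j\partial_l^*=\partial_l^*\partial_j+\mathbb 1_{j=l}$. Every derivative of $H$ is contracted with an antisymmetric pair of indices and vanishes. This gives
$$
\begin{aligned}
(\partial^*\Omega,\partial^*\Omega)_H
&=\int\Omega_{ij}H_{ik}\,\partial_j\partial_l^*\Omega_{kl}\,d\mu\\
&=\int\operatorname{tr}(\Omega^TH\Omega)\,d\mu+\int H_{ik}\,\partial_l\Omega_{ij}\,\partial_j\Omega_{kl}\,d\mu .
\end{aligned}\tag{7.1}
$$

Let $(\mathsf D\Omega)_{lij}$ be the sum of $\partial_l(H\Omega H)_{ij}$ over cyclic permutations of $(l,i,j)$. The terms of $\partial_l(H\Omega H)_{ij}$ in which $H$ is differentiated are $Y_{il,j}-Y_{jl,i}$, where $Y_{il,j}=(\partial_lH_{ia})\Omega_{ab}H_{bj}$. Since $Y_{il,j}$ is symmetric in $i,l$, their cyclic sum is zero. Hence
$$(\mathsf D\Omega)_{lij}=\sum_{\rm cyc}H_{ia}H_{jb}\,\partial_l\Omega_{ab}.$$

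At a given point, rotate coordinates so that $H=\operatorname{diag}(h_i)$. Without summation, put $R_{lij}=(h_ih_j/h_l)^{1/2}\partial_l\Omega_{ij}$. Then $R_{lij}=-R_{lji}$ and
$$(\mathsf D\Omega)_{lij}=(h_ih_jh_l)^{1/2}(R_{lij}+R_{ijl}+R_{jli}).$$
The last integrand in (7.1) equals
$$
\sum R_{lij}R_{jil}=\frac12\sum R_{lij}^2-\frac16\sum(R_{lij}+R_{ijl}+R_{jli})^2\ge-\frac{|\mathsf D\Omega|^2}{6\eta^3}.
$$
Therefore
$$
\int\operatorname{tr}(\Omega^TH\Omega)\,d\mu\le(\partial^*\Omega,\partial^*\Omega)_H+\frac1{6\eta^3}\int|\mathsf D\Omega|^2d\mu.\tag{7.2}
$$

This extends to all antisymmetric $\Omega\in L^2(\mu)$ whose distributional $\partial^*\Omega$ and $\mathsf D\Omega$ lie in $L^2(\mu)$. Indeed, multiply by a cutoff $\chi(x/r)$. Since $H$ is bounded, the commutator terms are $O(|\Omega|/r)$ and vanish as $r\to\infty$. Then apply (F).

*Step 2: choosing $\Omega$.* The antisymmetric fields in $L^2(\mu)$ with $\partial^*\Omega=F$ form a closed affine space containing $\Omega_0$. Let $\Omega$ minimize the equivalent squared Hilbert norm $\int\operatorname{tr}(\Omega^TH\Omega H)\,d\mu$ on this space.

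For any smooth, compactly supported, totally antisymmetric tensor $\Theta$, the field $\partial_l^*\Theta_{ijl}$ is antisymmetric and is annihilated by $\partial^*$. Minimality gives
$$\int(H\Omega H)_{ij}\,\partial_l^*\Theta_{ijl}\,d\mu=0 .$$
This says that $\mathsf D\Omega=0$. By (7.2),
$$\int\operatorname{tr}(\Omega^TH\Omega)\,d\mu\le(F,F)_H.\tag{7.3}$$

*Step 3: conclusion.* Antisymmetry of $\Omega_0$ gives $\partial_i^*F_i=0$. Thus $F$ is orthogonal in $L^2(\mu)$ to
$$\nabla\langle Zx,\nabla\varphi\rangle=Z\nabla\varphi+HZx.$$
The field $Z\nabla\varphi$ has linear growth and bounded derivative, so a cutoff justifies
$$
(Zx,F)_H=-\int\langle\partial^*\Omega,Z\nabla\varphi\rangle\,d\mu=-\int\operatorname{tr}(\Omega^TZH)\,d\mu .
$$
Apply Cauchy–Schwarz to $\Omega H^{1/2}$ and $ZH^{1/2}$. Since $\Omega H\Omega^T=\Omega^TH\Omega$, inequality (7.3) yields (4.6). ∎

**Proof (Proposition 4.2).** By continuity, it suffices to show that the second derivative is nonpositive at each $\Gamma\succ0$ in each symmetric direction. Write that direction as $\Delta=2\Gamma^{1/2}Z\Gamma^{1/2}$, with $Z$ symmetric.

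Let $m$ be a minimizer in (4.2), let $t_1,\dots,t_d$ be the rows of $\Gamma^{1/2}$, and put
$$\varphi(x)=\max_i(\langle t_i,x\rangle+m_i).$$
For $b\in\mathbb R^d$, let $Y_s\sim\mathcal N(-sb,I+2sZ)$ and
$$\Psi(s)=\mathbb E\varphi(Y_s)-\langle p,\,m-s\Gamma^{1/2}b\rangle.$$
By (4.2), $\Psi(s)\ge\mathcal W(p,\Gamma+s\Delta)$ for small $|s|$, with equality at $s=0$. It is enough to find $b$ with $\Psi''(0)\le0$.

The density of $Y_s$ evolves under the operator $Z_{ij}\partial_i\partial_j+b_i\partial_i$. Move two derivatives onto $\varphi$, and use $\partial_k\varrho=-x_k\varrho$ and $\partial_k\partial_l\varrho=(x_kx_l-\mathbb 1_{k=l})\varrho$. With $H=\nabla^2\varphi$, this gives
$$
\begin{aligned}
\Psi''(0)&=\int\varphi\,(Z_{ij}\partial_i\partial_j+b_i\partial_i)^2\varrho\,dx\\
&=(Zx-b,Zx-b)_H-\int\varrho\operatorname{tr}(ZHZ).
\end{aligned}\tag{7.4}
$$

Consider the Hilbert space of vector fields with inner product $(\cdot,\cdot)_H$, modulo null fields. Let $\mathcal D$ be the subspace of fields $\partial^*\Omega_0$ from Lemma 4.3. We claim that every $v\in\mathcal D^\perp$ is equivalent to a constant field.

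Since $\varrho\,(\partial^*\Omega_0)_i=-\partial_j(\varrho(\Omega_0)_{ij})$, orthogonality says that the locally finite vector measure $Hv$ is curl-free. By (P), $Hv=\nabla g$ for a locally integrable function $g$. The measure $H$ vanishes on each open convex cell where $\nabla\varphi=t_i$, so $g$ equals a constant $g_i$ there. These cells cover $\mathbb R^d$ up to a null set.

The $t_i$ are linearly independent, so some $b$ satisfies $\langle b,t_i\rangle=g_i$ for all $i$. Then $g=\langle b,\nabla\varphi\rangle$ almost everywhere and $Hv=Hb$. This proves the claim.

Now let $b$ represent the projection of $Zx$ onto $\mathcal D^\perp$. Then $Zx-b$ is a limit of fields $F_j\in\mathcal D$, and $(Zx,F_j)_H\to(Zx-b,Zx-b)_H$. Passing to the limit in (4.6) gives
$$(Zx-b,Zx-b)_H\le\int\varrho\operatorname{tr}(ZHZ).$$
By (7.4), $\Psi''(0)\le0$. Finally, (4.5) is the tangent inequality for this concave function, simplified by (4.4). ∎

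**Proof (Lemma 4.4).** First assume that $\Gamma\succ0$ and that all components of $p_0$ are bounded away from zero. Put
$$p_t=\mathcal P_{e^{-t}}p_0,\qquad u(t)=\int\mathcal W(p_t,\Gamma)\,d\mu.$$
For $t>0$, the map $p_t$ is smooth with bounded derivatives and solves $\partial_tp_t=-\partial_j^*\partial_jp_t$. Integration by parts and (4.4) give
$$u'(t)=\int\operatorname{tr}\big(\nabla p_t^{\,T}L^{-1}\nabla p_t\big)\,d\mu,$$
where $L$ is evaluated at $(p_t(x),\Gamma)$.

Fix $x$ and $t$, and let $G$ be standard Gaussian. Put $\Pi=p_0(e^{-t}x+\sqrt{1-e^{-2t}}\,G)$ and $Q=\mathbb E[\Pi G^T]$. Then
$$\mathbb E\Pi=p_t(x),\qquad\nabla p_t(x)=\frac{e^{-t}}{\sqrt{1-e^{-2t}}}\,Q,$$
and the columns of $Q$ lie in $\mathbf 1^\perp$. With $\Lambda=L^{-1}Q$, inequalities (4.3) and (4.5) give
$$
\operatorname{tr}(Q^TL^{-1}Q)=\mathbb E\langle\Pi,\Lambda G\rangle
\le\mathcal W(p_t(x),\Lambda\Lambda^T)
\le\tfrac12\mathcal W(p_t(x),\Gamma)+\tfrac12\operatorname{tr}(Q^TL^{-1}Q).
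$$
Hence $\operatorname{tr}(Q^TL^{-1}Q)\le\mathcal W(p_t(x),\Gamma)$, and so
$$u'(t)\le\frac{e^{-2t}}{1-e^{-2t}}\,u(t).$$
Thus $u(t)/\sqrt{1-e^{-2t}}$ is nonincreasing. Its limit as $t\to\infty$ is $\mathcal W(\int p_0\,d\mu,\Gamma)$, which proves (4.7) in this case.

In general, replace $p_0$ by $(1-\eta)p_0+\eta\mathbf 1/d$. For every $p$, the value $\mathcal W((1-\eta)p+\eta\mathbf 1/d,\Gamma)$ tends to $\mathcal W(p,\Gamma)$ as $\eta\to0$: concavity bounds the lower limit, and upper semicontinuity bounds the upper limit. Bounded convergence removes the assumption on $p_0$. Continuity in $\Gamma$ removes the assumption $\Gamma\succ0$. ∎

**Proof (Theorem 4.1).** By monotone convergence, it suffices to treat $f(x)=\max_{i\le d}(\langle t_i,x\rangle+c_i)$ with $d\ge2$. Put $X=(\langle t_i,e\rangle)_i$, with covariance $\Gamma$, and $\tilde h=(\langle t_i,h\rangle+c_i)_i$.

Let $\Pi$ be the unit vector of the first index attaining the maximum on the left of (4.1), and let $p_0(\iota)=\mathbb E[\Pi\mid\iota]$. That left side equals
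$$
\begin{aligned}
\mathbb E\langle\Pi,\mathcal P_\rho\tilde h(\iota)\rangle+\sqrt{1-\rho^2}\,\mathbb E\langle\Pi,X\rangle
&\le\int\langle\mathcal P_\rho p_0,\tilde h\rangle\,d\mu+\sqrt{1-\rho^2}\,\mathcal W(\mathbb E\Pi,\Gamma)\\
&\le\int\big(\langle\mathcal P_\rho p_0,\tilde h\rangle+\mathcal W(\mathcal P_\rho p_0,\Gamma)\big)\,d\mu\\
&\le\int\mathsf M(\tilde h,\Gamma)\,d\mu .
\end{aligned}
$$
The first step uses symmetry of $\mathcal P_\rho$ and (4.3), the second uses Lemma 4.4, and the third uses (4.2). The last integral is $\mathbb Ef(h(\iota)+e')$. ∎

**Proof (Theorem 3.1).** Fix $k$, and write $\hat x(k)=h(\iota^k)$ for the estimate under $\pi$ at level $\sigma$. Denote the estimate and error under (3.2) at level $\sigma/\sqrt2$ by $\hat x_*$ and $e_*$. Since $x^\upsilon(k)$ is affine in the inputs, (3.1) gives
$$\hat x_*=\mathcal P_{1/\sqrt2}h(\iota^k),\qquad e_*=e(k)/\sqrt2 .$$
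Every coupling of these two laws lifts to a coupling of $\iota^k$ and $e(k)$. By continuity, $f\ge1$ outside $\operatorname{int}S$. Theorem 4.1 therefore shows that, under every coupling,
$$\mathbb P[\hat x_*+e_*\notin\operatorname{int}S]\le\mathbb Ef(x(k)).$$

Apply (K) to the indicator of the open set $\{(a,b):a+b\in\operatorname{int}S\}$. For each $\eta>0$, we obtain bounded continuous $g_1,g_2$ with
$$
g_1(a)+g_2(b)\ge\mathbb 1_{a+b\notin\operatorname{int}S},\qquad
\mathbb Eg_1(\hat x_*)+\mathbb Eg_2(e_*)\le\mathbb Ef(x(k))+\eta .
$$
Shift a constant between them so that $\inf g_1=0$. Then $g_2\ge0$, and
$$
\int_0^1\big(\mathbb P[g_1(\hat x_*)\ge t]+\mathbb P[g_2(e_*)>1-t]\big)\,dt\le\mathbb Ef(x(k))+\eta .
$$
Choose $t$ for which the integrand satisfies this bound. Let $E_k$ be the closed convex hull of $\{g_2\le1-t\}$. Since $S$ is closed and convex, $\{g_1<t\}\subseteq S\ominus E_k$. Hence
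$$\mathbb P[\hat x_*\notin S\ominus E_k]+\mathbb P[e_*\notin E_k]\le\mathbb Ef(x(k))+\eta.$$
Sum over $k$ and let $\eta\to0$. ∎

**Proof (Corollary 3.2).** For (i), take the convex function $f(x)=\lambda^{-1}\inf_{\hat x}\mathcal B(x,\hat x)$. The numbers $b_k=\mathbb E\mathcal B(x(k),\hat x(k))$ satisfy $b_0\le\gamma$ and $b_{k+1}\le\kappa b_k+\psi$. Thus $\sum_{k\le T_d}b_k\le(\gamma+T_d\psi)/(1-\kappa)$, and (3.3) applies.

For (ii) and (iii), apply Theorem 3.1 to the safe set $(1+\epsilon)S$ with $f=(j_S-1)_+/\epsilon$. Then divide states, inputs and noise by $1+\epsilon$. The inputs remain in $U$, so
$$
\mathcal S\Big(\frac{\sigma}{\sqrt2(1+\epsilon)}\Big)\le\frac1\epsilon\sum_{k=0}^{T_d}\mathbb E\big(j_S(x(k))-1\big)_+ .\tag{7.5}
$$

For (ii), fix $k$. The event $F=\{x(k)\notin S\}$ has probability at most $\alpha$. The variable $Y=j_S(\sigma x^{\rm n}(k))$ is a nonnegative sublinear function of a standard Gaussian vector. If $\ell$ is its Lipschitz constant, it dominates the positive part of a linear functional of norm $\ell$. Hence $\ell\le\sqrt{2\pi}\,\mathbb EY$. With $t_0=\sqrt{2\ln(1/\alpha)}$, fact (G) gives
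$$
\mathbb E[Y\mathbb 1_F]\le\alpha(\mathbb EY+\ell t_0)+\ell\int_{t_0}^\infty e^{-t^2/2}dt
\le\alpha\,\mathbb EY\Big(1+\pi+\sqrt{4\pi\ln(1/\alpha)}\Big).
$$
Since $(j_S(x(k))-1)_+\le(j_S(x^\upsilon(k))+Y)\mathbb 1_F$, part (ii) follows from (7.5).

For (iii), we use the dilation argument of [16]. The state $x(k)$ is a linear image of a standard Gaussian vector. The preimage $S'$ of $S$ is closed and convex, with measure at least $1-\bar\Phi(\beta)$. It contains the centered ball of radius $\beta$, since otherwise it would lie in a half-space of smaller measure.

For $t\ge1$, the set $tS'$ thus contains the $(t-1)\beta$-neighbourhood of $S'$. By (G) and the inequality $\bar\Phi(\beta+s)\le e^{-\beta s}\bar\Phi(\beta)$,
$$
\mathbb E\big(j_S(x(k))-1\big)_+\le\int_1^\infty\bar\Phi(t\beta)\,dt\le\beta^{-2}\bar\Phi(\beta).
$$
Take $\epsilon=\beta^{-2}$ in (7.5). ∎

**Proof (Theorem 5.1).** *(a)* The Kalman predictor has $\hat w(k+1)=y(k)$. Put $\vartheta=1/(2\sigma^2)$ and $a=e^{\vartheta^2\sigma^2/2}=e^{1/(8\sigma^2)}$. Define the convex function
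$$
\mathcal B=\sum_{j=1}^N\Big[\cosh\big(\vartheta(w_j+q)\big)+\cosh(\vartheta s_j)+4a\cosh(\vartheta z_j)+4\cosh\big(\vartheta M(w_j-\hat w_j)\big)\Big].
$$
Under $\upsilon=-M\hat w$, its expected next value from any augmented state is
$$
\sum_{j=1}^N\Big[a\cosh(\vartheta z_j)+\cosh\big(\vartheta M(w_j-\hat w_j)\big)+4a^2+4\Big]
\le\tfrac14\mathcal B+8Na^2\le\max\{\tfrac12\mathcal B,\,16Na^2\}.
$$
Initially $\mathcal B=N(6+4a)\le16Na^2$. Outside $S$ we have $\mathcal B\ge\cosh\vartheta\ge a^4/2$. Take $\gamma=\psi=16Na^2$ and $\lambda=a^4/2$.

*(b)* We may assume that the split bound is less than $\bar\Phi(1/(2\sigma))$, since otherwise the claim holds. Then all the sets $E_k$ and $S\ominus E_k$ are nonempty. The error of (5.2) is centered Gaussian and does not depend on the inputs.

Let $c$ be one of the functionals $z_j$, $s_j$ or $w_j+q$. Since $|c|\le1$ on $S$, the set $c(E_k)$ lies in an interval of length two. If $c(e(k))$ has standard deviation $v>0$, then $\mathbb P[e(k)\notin E_k]\ge2\bar\Phi(1/v)$. Hence all these standard deviations are at most $2\sigma$.

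Put $\zeta=\xi(0)$. Let $K_z,K_w,K_q$ be the blocks of $K(1)$, and let $K_s$ be the $s$-block of $K(2)$. Then
$$\hat z(2)=\sigma K_z\zeta,\qquad\hat w(2)=\sigma K_w\zeta,\qquad\hat q(2)=\sigma K_q\zeta,$$
and
$$
\begin{aligned}
e_z(2)&=\sigma\big[\xi(1)-K_z\zeta\big],\\
e_s(3)&=\sigma\big[(M(I-K_w)+K_sK_z)\zeta-K_s\xi(1)\big],\\
e_w(2)+e_q(2)\mathbf 1&=\sigma\big[(I-K_w-\mathbf 1K_q)\zeta+\xi'(1)\mathbf 1\big].
\end{aligned}
$$
Consequently, every row of each of the matrices
$$K_z,\qquad K_s,\qquad M(I-K_w)+K_sK_z,\qquad I-K_w-\mathbf 1K_q$$
has Euclidean norm at most two. The rows of $K_sK_z$ then have norm at most $4\sqrt N$. So the rows of $I-K_w$ have norm at most $(2+4\sqrt N)/M\le1/\sqrt N$, and $|K_q|\le3$.

Choose $j$ with $|(K_q)_j|\le3/\sqrt N$, and take $c=w_j+q$. The coefficient of $\zeta_j$ in $c(\hat x(2))$ is at least $\sigma(1-4/\sqrt N)$. Thus the centered Gaussian variables $c(\hat x(2))$ and $c(e(2))$ have standard deviations
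$$v_1\ge\sigma(1-4/\sqrt N),\qquad v_2\ge\sigma .$$
Let $r=\sup c(E_2)$, which is finite. We have $c\le1-r$ on $S\ominus E_2$ and $c\le r$ on $E_2$. The split bound is therefore at least
$$
\bar\Phi\Big(\frac{1-r}{v_1}\Big)+\bar\Phi\Big(\frac r{v_2}\Big)
\ge\bar\Phi\Big(\frac1{v_1+v_2}\Big)
\ge\bar\Phi\left(\frac1{(2-4/\sqrt N)\sigma}\right).
$$
The first inequality holds because at least one of the two arguments on the left is at most $1/(v_1+v_2)$. ∎
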